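# Worst-Case Complexity of Plane Searches over Entropy Based and Reparametrized Directions for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method applied to the centering equations in the form $(x_js_j)^p=\mu^p$ produces a plane of search directions at each interior point. The classical directions correspond to $p=1$, Darvay's to $p=1/2$, and the entropy based directions of Karimi, Luo and Tunçel to the limit $p=0$. We ask which of these planes allow recovery from a badly centered point, and show that polynomially many steps always suffice if and only if $p\ge 1/2$. For $p<1/2$, we construct instances of polynomial encoding length on which every sequence of steps that halves the duality gap is exponentially long, even when no neighborhood is imposed. In the wide neighborhood $x_js_j\ge\gamma\mu$, we determine the worst-case order of the best possible plane search. It is $n\gamma^{2p-1}$ for $0<p<1/2$, and $n\ln^2 n/(\gamma\ln^2(1/\gamma))$ for entropy when $\gamma\le 1/n$. The lower bound also applies to the exact entropic plane search started on the central path.

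## 1. Introduction

Primal-dual interior-point methods can be built from many search directions, and the usual complexity analysis hardly distinguishes among them. This paper gives a worst-case criterion that does. We work with the pair

$$\text{(P)}\ \ \min\{c^\top x: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \ \max\{b^\top y: A^\top y+s=c,\ s\ge 0\},$$

where $x,s\in\mathbb R^n$ and $n\ge2$. Let $\mathcal F_+$ be the set of feasible pairs $(x,s)$ with $x,s>0$, and let $e$ be the vector of ones. For such a pair, put

$$\mu:=x^\top s/n,\qquad u_j:=x_js_j/\mu,\qquad v_j:=\sqrt{x_js_j}.$$

The central path is given by $u=e$. Its wide neighborhoods are

$$\mathcal N(\gamma):=\mathcal N_\infty^-(1-\gamma)=\{(x,s)\in\mathcal F_+: u\ge\gamma e\},\qquad 0<\gamma\le\tfrac12 .$$

For a monotone function $f$ and a target $\mu_+$, linearizing $f(x_js_j)=f(\mu_+)$ gives

$$s_j(d_x)_j+x_j(d_s)_j=\frac{f(\mu_+)-f(x_js_j)}{f'(x_js_j)}.\tag{1}$$

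We mainly consider $f(t)=t^p$, with $f=\ln$ when $p=0$. The classical direction has $p=1$, and Darvay's [4] has $p=1/2$. The case $p=0$ was studied by Tunçel and Todd [14] in connection with the primal-dual entropy $\delta:=\frac1n\sum_j u_j\ln u_j$.

As $\mu_+$ and the step length vary, the steps given by (1) lie in a plane. Karimi, Luo and Tunçel [8] proposed searching the entropic plane for the largest decrease of the gap. For a fixed weight on the entropic component, they give the bound $O(n\ln n\ln(1/\epsilon))$ in $\mathcal N(1/2)$.

Close to the central path, large classes of functions $f$ share one iteration bound [6, 10]. A plane search, however, drives the iterate to the boundary of the neighborhood, and a warm start may be far from the path. We therefore ask: *how many steps are needed to halve the gap from the worst point of $\mathcal N(\gamma)$, if the points in the successive planes are chosen in the best possible way?* For $2^{-n/100}\le\gamma\le 1/2$, we obtain the following answers.

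| exponent | number of steps |
|---|---|
| $p<0$ | $\Omega(n/\gamma)$ |
| $p=0$ and $\gamma\le 1/n$ | $\Theta\big(n\ln^2n\,/\,(\gamma\ln^2(1/\gamma))\big)$ |
| $0<p<1/2$ | $\Theta(n\gamma^{2p-1})$ |
| $p\ge1/2$ | $O(n\ln(1/\gamma))$ |

Thus the dependence on $\ln(1/\gamma)$ changes from exponential to polynomial exactly at Darvay's direction. We show that the threshold remains when the neighborhood is removed altogether.

The closest lower bounds that we know are of three kinds. Todd and Ye [13] proved an $\Omega(n^{1/3})$ bound for long-step primal-dual methods. Redundant Klee–Minty cubes [5, 12] force about $\sqrt n$ iterations, up to logarithmic factors. The instances of [1] force exponentially many iterations, but have exponential encoding length. The last two kinds rest on the shape of the central path, so they do not separate one direction from another. As for upper bounds, the case $p=1$ of the table follows from potential reduction [9].

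Our instances use two known devices. One is repeated folding, as in Ben-Tal and Nemirovski [3], with the weights of Yarotsky's sawtooth expansion of the parabola [15]. The other is the use of an artificial row and column to prescribe a central point, as in [16].

Section 2 defines the steps and gives two basic lemmas. Section 3 contains the upper bounds, and Section 4 constructs the hard instances. Section 5 proves the lower bounds in wide neighborhoods and applies them to the algorithms of [8]. Section 6 removes the neighborhood, and Section 7 concludes. Appendix A relates the threshold to kernel functions, and Appendix B contains two longer proofs. Implied constants depend only on $p$ (on $p_0$ in Section 6).

## 2. Planes of search directions and basic properties

For $p\in\mathbb R$, define the decreasing function

$$g(t)=g_p(t):=\int_t^1 a^{-p-1}\,da .$$

Thus $g_p(t)=(t^{-p}-1)/p$ for $p\neq0$, and $g_0(t)=-\ln t$. Put

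$$\bar g:=\frac1n\sum_j u_jg(u_j),\qquad W:=\sum_j u_j\big(g(u_j)-\bar g\big)^2 .$$

Since $u/n$ is a probability vector, $W\le\sum_j u_j(g(u_j)-a)^2$ for every real $a$.

A **$p$-step** with parameters $(\alpha,z)\in\mathbb R^2$ moves from $(x,s)\in\mathcal F_+$ to $(x',s')=(x+d_x,s+d_s)\in\mathcal F_+$, where $d_x\in\ker A$, $d_s\in(\ker A)^\perp$, and

$$\frac{(d_x)_j}{x_j}+\frac{(d_s)_j}{s_j}=r_j:=-\alpha+z\big(g(u_j)-\bar g\big).\tag{2}$$

Every multiple of the direction (1) for the exponent $p$ has this form. The step is **forward** if $\alpha,z\ge0$. For $p=0$ we have $\bar g=-\delta$, and the forward steps form the region searched in [8, Section 5], where $z=\alpha\eta$ and $\eta$ is the entropic weight.

An initial portion of a forward step is again a forward step. Steps are invariant under positive scaling of the variables and of the objective.

The first lemma is standard; compare [11].

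**Lemma 2.1.** *For a $p$-step, let $\xi_j:=(d_x)_j/x_j$, $\zeta_j:=(d_s)_j/s_j$ and $q_j:=u_j\xi_j\zeta_j$. Then $\mu'=(1-\alpha)\mu$, $\ x_j's_j'/\mu=u_j(1+r_j)+q_j$, and*

$$4\|q\|_\infty\le2\|q\|_1\le\sum_ju_j(\xi_j^2+\zeta_j^2)=n\alpha^2+z^2W .$$

*Proof.* Expand $x_j's_j'$, and note that $\sum_j u_jr_j=-n\alpha$ and $\sum_j u_jr_j^2=n\alpha^2+z^2W$. Orthogonality gives $\sum_jq_j=0$, which also implies $\|q\|_\infty\le\|q\|_1/2$. ∎

The next identity shows that every change in the ratio $x_j/s_j$ is paid for by the product $x_js_j$.

**Lemma 2.2.** *Let $\sigma_j:=\frac12\ln(x_j/s_j)$. Every step satisfies*

$$v_j'\cosh(\sigma_j'-\sigma_j)=v_j(1+r_j/2).$$

*In particular, $v_j'\le v_j(1+r_j/2)$.*

*Proof.* Divided by $v_j$, both sides equal $\frac12(x_j'/x_j+s_j'/s_j)$. ∎

## 3. Iteration complexity analysis from an arbitrary interior point

In this section $p\ge0$. Let $H:=1$ if $p>0$, and $H:=\ln n$ if $p=0$. At the current point, put

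$$t:=\min\{\tfrac12,u_1,\dots,u_n\},\quad \Delta:=g(t)-\bar g,\quad E:=\bar g-g(n)+t^{-p},\quad D:=\sum_j(1-u_j)g(u_j).$$

The algorithm uses two small positive constants $\beta$ and $c_0$ that depend only on $p$.

**Algorithm 3.1.** Until the gap is at most $\epsilon$ times its initial value, take the $p$-step given by the first applicable rule.

1. If $t<1/2$, use $\alpha=0$ and $z=\min\{1/E,\ 2t\Delta/W\}$.
2. If $\|u-e\|_2>\beta$, use $\alpha=0$ and $z=c_0/(H(1+D))$.
3. Otherwise, use $\alpha=\beta/\sqrt n$ and $z=1$.

**Lemma 3.1.** *If $\alpha=0$ and $0\le z\le\min\{1/E,2t\Delta/W\}$, then the new point lies in $\mathcal F_+$ and satisfies $u'\ge t(1+z\Delta/2)e$.*

*Proof.* On $[t,n]$, the function $a\mapsto a+za(g(a)-\bar g)$ has derivative at least $1-zE\ge0$. The computation in Lemma 2.1 therefore gives

$$u_j'\ge t+zt\Delta-z^2W/4\ge t(1+z\Delta/2).$$

The same holds for all smaller $z$, so no coordinate vanishes along the step. ∎

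**Theorem 3.1.** *Started in $\mathcal N(\gamma)$, Algorithm 3.1 takes forward steps, stays in $\mathcal N(\gamma)$, and stops after $O(U_p(n,\gamma)+\sqrt n\ln(1/\epsilon))$ iterations, where*

$$U_p(n,\gamma):=\begin{cases}\dfrac{n\ln^2n}{\gamma\ln(1/\gamma)\ln(n/\gamma)},&p=0,\\[2mm] n\gamma^{2p-1},&0<p<1/2,\\ n\ln(1/\gamma),&p\ge1/2.\end{cases}$$

*Proof.* See Appendix B. ∎

## 4. A family of hard instances

Our instances have one large product, called the driver, and many small ones. Centering raises the small products only while it lowers the driver. Lowering the driver, in turn, forces one ratio $x_j/s_j$ to oscillate about $2^m$ times.

Fix an integer $m\ge7$, an even integer $N\ge18m$, and numbers $B\ge100$ and $C\ge4^mB$. The indices are:

- the **driver**, with index $1$;
- the pairs $(k,+)$ and $(k,-)$, for $0\le k<m$;
- two blocks $I$ and $J$, each of size $N/2-m\ge8m$;
- a block $K$, possibly empty.

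The $N$ indices in the second and third groups are called **light**.

Let $\mathcal P_0$ be the affine space of vectors $x$ such that, for some reals $h_0,\dots,h_m$,

$$x_1=B+h_m,\qquad x_{k,\pm}=1+h_k\mp2h_{k+1},\qquad x_I=0 .$$

Write $\phi_k:=s_{k,+}-s_{k,-}$ and $\phi_{-1}:=0$. Let $\mathcal D_0$ be the affine space of vectors $s$ with

$$s_1=C+2\phi_{m-1},\qquad s_{k,+}+s_{k,-}=4^k+2\phi_{k-1},\qquad s_J=0,\qquad s_K=e .$$

Let $\mathcal L_0$ be the direction space of $\mathcal P_0$. Collecting the coefficient of each $h_k$ in $s^\top x$ shows that the direction space of $\mathcal D_0$ is $\mathcal L_0^\perp$. Apart from $I$, $J$ and $K$, these spaces describe the slacks and multipliers of

$$\min\Big\{Ch_m+\sum_{k<m}4^kh_k:\ h_m\ge-B,\ h_k\ge T(h_{k+1})\Big\},\qquad T(h):=2|h|-1 .$$

We now modify this problem so that it has a convenient central point. Put $\tau:=1/(4N+2)$, $\rho:=1+\tau$, and $\kappa_k:=(2\cdot4^k+(-2)^k)/3$. Then $\kappa_{-1}=0$, and for $k\ge0$ we have $\kappa_k=4^k-2\kappa_{k-1}$ and $4^k/2\le\kappa_k\le4^k$. Define $(\bar x,\bar s)$ by the following table, where $\mu^{(0)}:=4\bar x_1\bar s_1/(1+2\tau)$.

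| | $1$ | $(k,+)$ | $(k,-)$ | $I$ | $J$ | $K$ |
|---|---|---|---|---|---|---|
| $\bar x$ | $B-1/3$ | $4/3$ | $0$ | $0$ | $1$ | $\tau\mu^{(0)}$ |
| $\bar s$ | $C-2\kappa_{m-1}$ | $0$ | $\kappa_k$ | $1$ | $0$ | $1$ |

Then $\bar x\in\mathcal P_0$, with all $h_k=-1/3$, and $\bar s\in\mathcal D_0$.

Define a positive pair $(x^{(0)},s^{(0)})$ by $x_j^{(0)}s_j^{(0)}=\mu^{(0)}$ for all $j$, together with the following conditions:

- $x^{(0)}_1=2\bar x_1$ and $s^{(0)}_K=e$;
- for light $j$, $\ x_j^{(0)}=\bar x_j/\rho$ if $\bar x_j>0$, and $s_j^{(0)}=\bar s_j/\rho$ otherwise.

For every $j$, we have

$$\bar x_j/x_j^{(0)}+\bar s_j/s_j^{(0)}=1+\tau.\tag{3}$$

Let

$$P:=\frac{x^{(0)}-\bar x}{\rho\mu^{(0)}},\qquad Q:=\frac{s^{(0)}-\bar s}{\rho\mu^{(0)}} .$$

The number $\rho^2\mu^{(0)}P_jQ_j$ equals $-\tau$ for light $j$, equals $\frac12(\frac12-\tau)=N\tau$ for $j=1$, and vanishes on $K$. Hence $P^\top Q=0$.

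The **hard instance** is the linear program with

$$\ker A=\mathcal L:=(\mathcal L_0\cap Q^\perp)+\mathbb RP,\qquad b:=A\bar x,\qquad c:=\bar s .$$

Since $P\in\mathcal L$ and $Q\in\mathcal L^\perp$, the pair $(x^{(0)},s^{(0)})$ lies on its central path. Write

$$\pi(\lambda):=(1-\lambda)(\bar x,\bar s)+\lambda(x^{(0)},s^{(0)}).$$

At $\pi(\lambda)$, every light product equals

$$\mu^{(0)}\lambda\big(1+(1-\lambda)\tau\big).\tag{4}$$

**Lemma 4.1.** *For every $p$ and $z$, the step from $(x^{(0)},s^{(0)})$ that maximizes $\alpha$ subject to ending in $\mathcal N(\gamma)$ ends at the same point $\pi_\gamma=\pi(\lambda)$, with $0<\lambda<1$. At this point,*

$$u_j=\gamma\ \text{ for light } j,\qquad u_K=e,\qquad u_1=1+N(1-\gamma),$$

*and the average gap $\hat\mu$ satisfies $\tau\mu^{(0)}\le\hat\mu\le8BC/N$.*

*Proof.* On the central path, $r=-\alpha e$. By (3), the step with $\alpha=(1-\lambda)(1-\tau)$ leads to $\pi(\lambda)$. This point is not in $\mathcal F_+$ if $\lambda\le0$. For $0<\lambda\le1$, it has $\mu=\mu^{(0)}(\lambda+(1-\lambda)\tau)$ and $u_K=e$. By (4), its light coordinates satisfy

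$$u_j=1-\frac{\tau(1-\lambda)^2}{\lambda+(1-\lambda)\tau},$$

which increases strictly from $0$ to $1$ on $[0,1]$. This determines $\lambda$, and $\sum_ju_j=n$ determines $u_1$. Finally, $x_1s_1\le\mu^{(0)}\le4BC$ and $u_1\ge N/2$. ∎

We have $\mathcal L\subseteq\mathcal L_0+\mathbb RP$ and $\mathcal L^\perp\subseteq\mathcal L_0^\perp+\mathbb RQ$. So every $(x,s)\in\mathcal F_+$ can be written as

$$x=\tilde x+\theta_PP,\qquad s=\tilde s+\theta_DQ,\qquad \tilde x\in\mathcal P_0,\quad\tilde s\in\mathcal D_0 .\tag{5}$$

As $P_I=e$, $Q_J=e$ and $Q_K=0$, it follows that $x_I=\theta_Pe$, $s_J=\theta_De$ and $s_K=e$. In particular, the representation is unique, and the numbers $h_k$ belonging to $\tilde x$ are affine functions of $x$.

Write $h:=h_m$, $\sigma:=\sigma_{0,+}$ and $\Gamma:=10^{-3}$. At every $\pi(\lambda)$, we have $h=-1/3$.

**Lemma 4.2.** *Consider a continuous path in $\mathcal F_+$ that starts at some $\pi(\lambda)$ with $0<\lambda\le1$. Suppose that $|h|\le1$ and that all light products are at most $\Gamma$ along the path. Then the following hold on the path.*

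*(a) $|x_1-B-h|\le1/C$ and $|s_1-C|\le2\cdot4^m$.*

*(b) Whenever $h$ equals a grid value $-1+i\,2^{2-m}$ with $i$ an integer, $\sigma\ge2$ if $i$ is odd, and $\sigma\le-2$ if $i$ is even.*

*(c) Along any line segment of the path, $h$ changes by less than $12\cdot2^{-m}$.*

*Proof.* See Appendix B. ∎

The lemma assumes no lower bound on the products. This will let us dispense with the neighborhood in Section 6.

## 5. Lower bounds for the wide neighborhoods

For $p<1/2$, define

$$R_p(n,\gamma):=\begin{cases}n/\gamma,&p<0,\\[1mm] \dfrac{n\ln^2n}{\gamma\ln^2(n/\gamma)},&p=0,\\[2mm] n\gamma^{2p-1},&0<p<1/2.\end{cases}$$

**Theorem 5.1.** *Fix $p<1/2$. For all sufficiently large $n$ and all $\gamma\in[2^{-n/100},1/2]$, there is a hard instance with $n$ variables that has the following property. Every sequence of forward $p$-steps that starts at $\pi_\gamma$, has its iterates in $\mathcal N(\gamma)$, and halves the gap has length $\Omega(R_p(n,\gamma))$.*

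*Proof.* **Parameters.** Choose an even $N\in[n/6,n/5]$, and let $|K|=n-N-1\ge n/2$. Put

$$G:=\frac{g(\gamma)-g(n/16)}{g(2)-g(n/16)}\ge1,\qquad B:=100G,\qquad C:=4^mB,$$

where $m$ is the largest integer with $16\gamma B^24^m\le\Gamma N$.

In the three cases defining $R_p$, the number $G$ is $O(1)$, $O(\ln(n/\gamma)/\ln n)$ and $O(\gamma^{-p})$, respectively. Hence $4^m=\Omega(R_p(n,\gamma))$. Since $R_p(n,\gamma)=\Omega(n)$, we have $m\ge7$ for large $n$. Also $4^m\le n/\gamma$, which gives $18m\le N$ for large $n$. By Lemma 4.1, the light products at $\pi_\gamma$ equal $\gamma\hat\mu\le\Gamma/2$.

**Truncation.** Join the iterates by line segments. Stop this path at the first point where one of the following occurs:

1. $|h|=1$;
2. some light product equals $2\gamma\hat\mu$;
3. $\mu=\hat\mu/2$.

Such a point exists because the gap is halved. The stopped path consists of forward steps, each starting in $\mathcal N(\gamma)$, and Lemma 4.2 applies to it. Part (a) gives

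$$2^m(B-2)\le v_1\le2^m(B+2).\tag{6}$$

Thus $x_1s_1$ stays within a factor $1.1$ of its initial value, and

$$n/16\le N/2.2\le u_1\le2.2(N+1)\le n/2 .$$

At the start of each step, every other coordinate satisfies $u_j\le2$. For light $j$, this holds because $u_j\le4\gamma$. On $K$ we have $s_j=1$, so $x_j'=x_j(1+r_j)$. The coordinates in $K$ therefore remain equal, and $u_j\le n/|K|\le2$.

**The path ends with $|h|=1$.** The bounds on $u$ give

$$\bar g-g(u_1)=\frac1n\sum_{j\ne1}u_j\big(g(u_j)-g(u_1)\big)\ge\tfrac12\big(g(2)-g(u_1)\big)>0 .$$

Hence $r_1\le0$ and $|r_1|\ge\alpha+\frac z2(g(2)-g(u_1))$. The ratio $(g(\gamma)-g(a))/(g(2)-g(a))$ decreases in $a>2$. So for light $j$,

$$r_j\le z\big(g(\gamma)-g(u_1)\big)\le2G|r_1|.\tag{7}$$

Summing over the steps, Lemma 2.2 and (6) yield

$$\sum|r_1|\le2\ln\frac{B+2}{B-2}\le\frac{10}B=\frac1{10G}.\tag{8}$$

By (7), (8) and Lemma 2.2, each light product grows by a factor of at most $\exp(0.2)<2$. Moreover $\sum\alpha\le0.1$, so $\mu\ge0.9\hat\mu$ throughout. This excludes events 2 and 3.

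**Counting the steps.** Discard the last step, which may be incomplete, and let $\nu$ steps remain. By Lemma 4.2(c), during these steps $h$ covers an interval of length at least $2/3-12\cdot2^{-m}\ge1/2$. This interval contains at least $2^{m-3}$ consecutive grid values. Along each segment $\sigma$ is monotone, since $\exp(2\sigma)$ is a ratio of affine functions. Lemma 4.2(b) now gives

$$\sum|\sigma'-\sigma|\ge4(2^{m-3}-1)\ge2^{m-2}.$$

The $\nu$ steps end in $\mathcal N(\gamma)$. So the product with index $(0,+)$, which starts at $\gamma\hat\mu$, ends at $0.9\gamma\hat\mu$ or more. Taking logarithms in Lemma 2.2 and using (7) and (8), we get

$$\sum\ln\cosh(\sigma'-\sigma)\le0.1+\tfrac12\ln(10/9)<0.2 .$$

Each increment therefore has absolute value at most $1$. On $[-1,1]$ we have $\ln\cosh a\ge a^2/3$, so $\sum(\sigma'-\sigma)^2\le1$. By the Cauchy–Schwarz inequality, $\nu\ge4^{m-2}=\Omega(R_p(n,\gamma))$. ∎

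Combining Theorems 3.1 and 5.1 gives the exact orders announced in the introduction.

**Corollary 5.1.** *Let $n$ be large and $2^{-n/100}\le\gamma\le1/2$. Consider the least number of forward $p$-steps in $\mathcal N(\gamma)$ that halve the gap. Its maximum over all instances with $n$ variables and all starting points in $\mathcal N(\gamma)$ is*

$$\Theta(n\gamma^{2p-1})\ \text{ if }0<p<\tfrac12,\qquad \Theta\!\left(\frac{n\ln^2n}{\gamma\ln^2(1/\gamma)}\right)\ \text{ if }p=0\text{ and }\gamma\le\tfrac1n .$$

An algorithm that takes longest steps reaches the bad point by itself.

**Corollary 5.2.** *For $n$ and $\gamma$ as above, there is an instance with feasible starting point $x=s=e$ on which the following methods, run in $\mathcal N(\gamma)$, need $\Omega(R_0(n,\gamma))$ iterations to reach $x^\top s\le1/2$:*

- *the longest-step entropic method [8, Algorithm 4.1], with any fixed or adaptive $\eta\ge0$;*
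- *the exact plane search of [8, Section 5].*

*In $\mathcal N(1/2)$, this bound is $\Omega(n)$.*

*Proof.* Scale the instance of Theorem 5.1 so that $x^{(0)}=s^{(0)}=e$. By Lemma 4.1, the first iterate is $\pi_\gamma$. The gap there is at least $n\tau\ge1$, so it must still be halved. ∎

In particular, the dependence on $n$ in the wide-neighborhood bound of [8] is correct up to logarithmic factors, and the exact plane search does not improve the exponent.

## 6. Plane searches without a neighborhood

We now allow any point of the plane that lies in $\mathcal F_+$. The parameters may have either sign, the gap may increase, and the exponent may change from step to step.

**Theorem 6.1.** *Fix $p_0<1/2$. For every $m\ge7$, there are a linear program with $n=36m+2$ variables and a point of $\mathcal F_+$, both rational and of encoding length polynomial in $m$, with the following property. No sequence of at most $2^{m-5}$ steps from this point halves the gap, if each step is a $p$-step with arbitrary $p\le p_0$ and arbitrary $(\alpha,z)\in\mathbb R^2$.*

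*Proof.* We may assume $p_0\ge1/4$. Take $N=18m$, $K=\emptyset$ and $C=8^mB$. Let $B$ be the least power of two with $B^{1-2p_0}\ge500(2\cdot8^m)^{p_0}$. Then

$$(2BC)^{p_0}\le B/500 .\tag{9}$$

Because $p_0<1/2$, such a $B$ exists and $\ln B=O(m)$.

Form the direct sum of two copies of the hard instance. Start each copy at $\pi(\lambda)$ with $\lambda=\Gamma/(4\rho\mu^{(0)})$. By (4), the light products are at most $\Gamma/4$. Then multiply the cost and the dual slack of the second copy by $4$, and give its driver the index $2$. Lemma 4.2 applies to that copy after this scaling is undone. All entries of $\bar x,\bar s,P,Q$ are rationals with $O(m)$ bits, so the encoding length is polynomial.

Consider at most $2^{m-5}$ steps. Stop the polygonal path early if, in either unscaled copy, $|h|$ reaches $1$ or a light product reaches $\Gamma$. We show that neither happens.

By Lemma 4.2(c), in each copy $h$ moves by less than $3/8$ in total. Hence $|h|<1$ throughout. By parts (a) and (c), every step satisfies

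$$|r_1|,|r_2|\le\frac{12\cdot2^{-m}+2/C}{B-2}+\frac{4\cdot4^m}{C-2\cdot4^m}\le\bar r:=\frac{20\cdot2^{-m}}B .$$

Part (a) also shows that $v_1^2$ and $v_2^2/4$ lie in $[0.96\,BC,\ 1.05\,BC]$. In particular, $u_2\ge2u_1$.

For light $j$, equation (2) gives $r_j=r_1+\chi_j(r_1-r_2)$, where

$$0\le\chi_j=\frac{\int_{u_j/u_1}^1a^{-p-1}da}{\int_1^{u_2/u_1}a^{-p-1}da}\le\frac{(u_1/u_j)^{p_0}}{1-2^{-p_0}}\le7\,(u_1/u_j)^{p_0}.$$

Here we used that the upper integral increases with $p$, while the lower one decreases. It follows that

$$|r_j|\le15\,\bar r\,(2BC/v_j^2)^{p_0}.\tag{10}$$

Since $v_j\le1$ and $p_0<1/2$, Lemma 2.2 gives $v_j'\le v_j+8\bar r(2BC)^{p_0}$. By (9), the total increase of $v_j$ is at most

$$5(2BC)^{p_0}/B\le0.01<\sqrt\Gamma/2 .$$

So no light product reaches $\Gamma$ in either unscaled copy, and the path is not stopped early.

The final gap is at least $v_1^2+v_2^2\ge4.8\,BC$, whereas the initial gap is at most $6BC$. ∎

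The theorem covers the entropic directions, primal-dual affine scaling ($z=0$), and the Dikin-type direction of [7], for which $r$ is a multiple of $u$ and $p=-1$.

**Corollary 6.1.** *Fix $p\in\mathbb R$. The following are equivalent.*

*(i) From every rational point of $\mathcal F_+$ of every rational instance, the gap can be reduced by a factor $\epsilon$ with a number of $p$-steps that is polynomial in $\ln(1/\epsilon)$ and in the encoding length of the instance and the point.*

*(ii) $p\ge1/2$.*

*Proof.* For $p\ge1/2$, apply Theorem 3.1 with $\gamma=\min\{1/2,u_1,\dots,u_n\}$, noting that $\ln(1/\gamma)$ is polynomial in the encoding length. For $p<1/2$, apply Theorem 6.1. ∎

**Remark 6.1.** Small entropy does not help. Append $n'$ variables with zero columns, unit costs and initial value $\mu$. The starting point then has $\delta\le n\ln n/(n+n')$. This is below any prescribed positive constant for a suitable $n'=O(n\ln n)$. The bounds on the light products and the drivers are unaffected, so after $2^{m-5}$ steps the total gap still exceeds the initial $\mu$.

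**Remark 6.2.** The argument extends to every fixed $C^1$ function $f$ on $(0,\infty)$ with nonvanishing derivative such that, for some $p_0<1/2$,

$$\frac{1+|f(t)|}{t|f'(t)|}=O(t^{-p_0})\quad\text{as }t\to0 .$$

Divide the objective by $BC$, so that the driver products lie in two fixed disjoint intervals. Any multiple of the direction (1) satisfies $v_j^2f'(v_j^2)r_j=a_1+a_2f(v_j^2)$ for some reals $a_1,a_2$. The equations for the two drivers give $a_1,a_2=O(\bar r)$. In the original scaling, this yields (10) with a constant depending on $f$. It then suffices to enlarge the constant $500$.

## 7. Conclusion

The reparametrizations $t^p$ give planes that behave alike near the central path and very differently away from it. For $p<1/2$, including the entropic case, no choice of points in the planes guarantees recovery in polynomially many steps. For $p\ge1/2$, an explicit rule does.

Some orders remain undetermined. For entropy in $\mathcal N(1/2)$, our bounds for halving the gap are $\Omega(n)$ and $O(n\ln n)$. We have not proved a matching upper bound for $p<0$. We also do not know whether $n\ln(1/\gamma)$ is the exact order for Darvay's direction.

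## Appendix A. The threshold in terms of kernel functions

A kernel function $\psi$ defines the direction $r_j=-\psi'(\sqrt{u_j})/\sqrt{u_j}$; see [2]. It is observed in [8, Appendix A] that the logarithm corresponds to a nonconvex $\psi$, so reparametrization reaches beyond the kernel framework.

For the exponent $p$, the corresponding kernel satisfies $\psi_p'(t)=-t\,g_p(t^2)$. Thus

$$\psi_p''(t)=\frac{1+(2p-1)t^{-2p}}p\quad(p\ne0),\qquad\psi_0''(t)=2+2\ln t .$$

The kernel $\psi_p$ is convex on $(0,\infty)$ exactly when $p\ge1/2$. By Corollary 6.1, the exponents that allow polynomial recovery are precisely those that come from convex kernels.

## Appendix B. Remaining proofs

### Proof of Theorem 3.1

**Rule 1.** By Lemma 3.1, each step multiplies the smallest $u_j$ by at least $1+\omega$, where

$$\omega:=\min\{\Delta/(2E),\ t\Delta^2/W\}.$$

Suppose $p>0$. We have $1+p\bar g=\frac1n\sum_ju_j^{1-p}\le\max\{1,t^{1-p}\}$, by Jensen's inequality if $p\le1$ and by $u\ge te$ otherwise. Since $t\le1/2$, it follows that $\Delta=\Omega(t^{-p})$ and $E=O(t^{-p})$. Similarly,

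$$W\le p^{-2}\sum_ju_j^{1-2p}\le p^{-2}n\max\{1,t^{1-2p}\}.$$

Hence $\omega=\Omega(\min\{1,t^{1-2p}\}/n)$. Summing over the intervals $2^i\gamma\le t<2^{i+1}\gamma$ gives $O(U_p(n,\gamma))$ steps.

Suppose $p=0$, and put $\ell:=\ln(1/t)\ge\ln2$. Then $0\le\delta\le\ln n$, $\Delta=\ell+\delta$, and $E\le1+\ln n$. On $(0,1]$, both $a\ln^2a$ and $-a\ln a$ are at most $1$. Therefore

$$W\le\sum_ju_j\ln^2u_j\le n+\ln n\sum_{u_j>1}u_j\ln u_j\le n(1+\delta)(1+\ln n).$$

Because $2\ell\ge1$, the ratio $(2\ell+\delta)/(1+\delta)$ decreases in $\delta$. This gives

$$\frac{t\Delta^2}W\ge\frac{t\ell}{2n(1+\ln n)}\cdot\frac{2\ell+\delta}{1+\delta}\ge\frac{t\ell(\ell+\ln n)}{2n(1+\ln n)^2}.$$

The last expression is also at most $\Delta/(2E)$, because $t(\ell+\ln n)\le1+\ln n$. So $\omega=\Omega(1/U_0(n,t))$. For $2^i\gamma\le1/2$, we have

$$U_0(n,2^i\gamma)\le(1+i)^22^{-i}\,U_0(n,\gamma).$$

The dyadic sum is again $O(U_0(n,\gamma))$.

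**Rule 2.** Now $t=1/2$, so the estimates above give $\Delta=\Omega(1)$ and $E=O(H)$. Let

$$\Phi:=-\sum_j\ln u_j=\sum_j(u_j-1-\ln u_j)\in[0,n\ln2].$$

For $a\in[1/2,n]$, we have

$$a-1-\ln a=O\big((1-a)g(a)\big),\qquad ag(a)^2=O\big(H(1-a)g(a)\big).$$

Indeed, the two ratios to $(1-a)g(a)$ extend continuously to $a=1$. They stay bounded as $a\to\infty$, except for the second when $p=0$, which is at most $1+\ln n$ on $[1/2,n]$. Hence $\Phi=O(D)$ and $W=O(HD)$.

For small $c_0$, the chosen $z$ therefore satisfies the hypothesis of Lemma 3.1, as well as $2z^2W\le\min\{1/4,\ zD/2\}$. In particular, the step stays in $\mathcal N(1/2)$. By Lemma 2.1, $\sum_j(\xi_j^2+\zeta_j^2)\le2z^2W$. We also have $\sum_jr_j=zD$, and $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$. Thus

$$\Phi'\le\Phi-zD+2z^2W\le\Phi-\frac{c_0D}{2H(1+D)} .$$

Since $a-1-\ln a\ge\frac14\min\{(a-1)^2,1\}$, the condition $\|u-e\|_2>\beta$ implies $\Phi\ge\beta^2/4$. Then $D=\Omega(1)$, and each step lowers $\Phi$ by $\Omega(1/H)$. This phase takes $O(nH)=O(U_p(n,\gamma))$ steps.

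**Rule 3.** This is the usual short-step argument. In this paragraph the implied constants do not depend on $\beta$. Near $a=1$, we have $ag(a)=1-a+O((1-a)^2)$. For $\|u-e\|_2\le\beta\le1/2$, this gives $\bar g=O(\beta^2/n)$ and $W=O(\beta^2)$. By Lemma 2.1,

$$(1-\alpha)(u_j'-1)=-\alpha(u_j-1)+\big[u_j-1+u_jg(u_j)\big]-u_j\bar g+q_j .$$

Each of the four vectors on the right has Euclidean norm $O(\beta^2)$. For small $\beta$, we conclude that $\|u'-e\|_2\le\beta$. All products along the step are $\mu(1+O(\beta))>0$, so the new point lies in $\mathcal F_+$. From then on Rule 3 always applies, and each step multiplies the gap by $1-\beta/\sqrt n$. ∎

### Proof of Lemma 4.2

At the start of the path, $\theta_P=\theta_D$ and $s_j\ge1/\rho$ for $j\in I$. Hence both multipliers in (5) are at most $2\Gamma$.

Consider any point of the path at which $\theta_P,\theta_D\le3\Gamma$. We prove that (a) and (b) hold there, and that in fact $\theta_P,\theta_D\le2\Gamma$. By continuity, these conclusions then hold on the whole path.

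**Entries of $P$ and $Q$.** For light $j$ with $\bar x_j>0$,

$$Q_j=1/\bar x_j,\qquad P_j=-\tau\bar x_j/(\rho^2\mu^{(0)})<0 .$$

The symmetric formulas hold when $\bar s_j>0$. Using $\mu^{(0)}\ge2\bar x_1\bar s_1$, $\bar x_1\ge B/2$ and $\bar s_1\ge C/2$, we obtain

$$|P_{k,\pm}|\le2\cdot4^{-k},\qquad|Q_{k,\pm}|\le1,\qquad0<P_1\le1/C,\qquad0<Q_1\le1/B .\tag{11}$$

This proves the first inequality in (a).

**Dual estimates.** Put $\Lambda_k:=s_{k,+}+s_{k,-}$ and $\Lambda_{-1}:=0$. The equations of $\mathcal D_0$, together with (5), (11) and $s>0$, give

$$|\Lambda_k-4^k|\le2\Lambda_{k-1}+18\Gamma .$$

Let $a_k:=2^{-k}\Lambda_k$ and $b_k:=2^{k+1}-a_k$, so that $b_{-1}=1$. Then

$$\min\{a_k,b_k\}=2^k-|a_k-2^k|\ge b_{k-1}-18\Gamma\,2^{-k}\ge1-36\Gamma\ge\tfrac12,$$

where the second inequality follows by induction. Since $\max\{a_k,b_k\}\ge2^k$,

$$\frac1{a_k}+\frac1{b_k}\le2^{-k}+\frac1{b_{k-1}-18\Gamma2^{-k}}\le\frac1{b_{k-1}}+(1+72\Gamma)2^{-k}.$$

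These inequalities telescope. Together with $b_k>0$, they yield

$$\sum_{k<m}\frac{2^k}{\Lambda_k}\le4,\qquad\Lambda_k\le2\cdot4^k,\qquad\Lambda_0\ge\tfrac12 .\tag{12}$$

In particular, $|s_1-C|\le2(\Lambda_{m-1}+6\Gamma)+3\Gamma\le2\cdot4^m$. This completes (a).

**Primal estimates.** We have $\min\{\tilde x_{k,+},\tilde x_{k,-}\}=h_k-T(h_{k+1})$. The bound on the light products gives $0<\min\{x_{k,+},x_{k,-}\}\le2\Gamma/\Lambda_k$. By (11),

$$|h_k-T(h_{k+1})|\le2\Gamma/\Lambda_k+6\Gamma\,4^{-k}.$$

The map $T$ is $2$-Lipschitz, so (12) implies

$$|h_k-T^{m-k}(h)|\le\sum_{i<m}2^i\big(2\Gamma/\Lambda_i+6\Gamma\,4^{-i}\big)\le20\Gamma=0.02 .\tag{13}$$

Since $T$ maps $[-1,1]$ into itself, $|h_k|\le1.02$ for all $k$. Hence $x_{k,\pm}\le5$.

If $h=-1+i\,2^{2-m}$, then $T^{m-1}(h)=(-1)^i$ and $T^m(h)=1$. For odd $i$, (11) and (13) give $x_{0,+}\ge3$, and so

$$\exp(2\sigma)=x_{0,+}^2/v_{0,+}^2\ge9/\Gamma .$$

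For even $i$, they give $x_{0,-}\ge3$. Then $s_{0,-}\le\Gamma/3$, so $s_{0,+}\ge1/3$ by (12), and

$$\exp(2\sigma)=v_{0,+}^2/s_{0,+}^2\le9\Gamma .$$

This proves (b).

**The multipliers.** Consider the identity $Q^\top(x-\bar x)=0$. Each index $(k,+)$ contributes at most $3$, and the driver contributes at most $2/B\le1$. The indices $(k,-)$ and those in $I\cup K$ contribute nonpositive terms. Therefore

$$\sum_{j\in J}(1-x_j)\le3m+1\le|J|/2 .$$

So $x_j\ge1/2$ for some $j\in J$, and $\theta_D=s_j\le2\Gamma$.

Next consider $P^\top(s-\bar s)=0$. Each index $(k,-)$ contributes $s_{k,-}/\kappa_k-1\le3$, by (12). The driver contributes at most $3\cdot4^m/C\le1$. The indices $(k,+)$ and those in $J\cup K$ contribute nonpositive terms. Therefore $\sum_{j\in I}(1-s_j)\le|I|/2$. So $s_j\ge1/2$ for some $j\in I$, and $\theta_P=x_j\le2\Gamma$. This closes the continuity argument.

**Part (c).** If $h$ changed by $12\cdot2^{-m}$ or more along a segment, it would pass through three consecutive grid values. By (b), the affine function $x_{0,+}-s_{0,+}$ would then change sign twice on that segment, which is impossible. ∎
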